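# Rethinking Faithfulness: Which Steerable Features Are Equally Expressive on Sparse 3D Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature spaces of equivariant graph neural networks (GNNs) are well understood on fully connected graphs and on generic graphs. On arbitrary sparse graphs, faithfulness of the representation has been proposed as the deciding property. We ask when one steerable space distinguishes every pair of finite geometric graphs that another does. We give a necessary and sufficient condition for all $\mathrm{SO}(3)$ spaces, and for all $\mathrm O(3)$ spaces that contain a spherical harmonic type of positive degree.

For $\mathrm{SO}(3)$, expressive power is classified by three numbers: the highest type, one parity bit, and a polyhedral level between 0 and 3. Scalars together with the single type $L$ match all types up to $L$ exactly when $L=1$, or $L$ is even and differs from 8 and 14.

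For $\mathrm O(3)$, faithfulness is neither necessary nor sufficient for matching vector features. Features that are unchanged by inversion can distinguish every pair that any steerable features can. They may need linear depth where vectors need two layers, and they fail on periodic graphs.

## 1 Introduction

Learning tasks on molecules and point clouds are symmetric under Euclidean motions. Equivariant GNNs respect this symmetry by storing a steerable feature at each node, that is, a vector in a representation of $\mathrm{SO}(3)$ or $\mathrm O(3)$. The designer chooses which irreducible types to store. The usual choice is all types up to some $L$, but there are exponentially many alternatives. We determine which choices have the same expressive power.

### 1.1 Remarks on earlier comparisons

Wang et al. [12] show that, on fully connected graphs and without regularity requirements, two steerable spaces of equal dimension carry the same invariant features. For sparse graphs they single out *faithfulness*. They relate faithful representations, under injectivity assumptions, to the geometric Weisfeiler-Lehman (GWL) test [6], and argue informally that non-faithful ones miss some pairs at every depth. They leave the sparse version of their equivalence open. **Is faithfulness the property that matters?**

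Sverdlov and Dym [11] prove that vector features identify generic connected graphs, so differences between spaces containing vectors must come from special configurations. Symmetry can force a feature to vanish or to lose an orientation [3; 6; 7]. These results describe what a single feature forgets. A deep network may recover the loss at other nodes. **Which losses survive message passing?**

### 1.2 Our contributions

- We characterize when one feature space is at least as expressive as another (Theorem 1). For spaces containing a spherical harmonic type of positive degree, **only two losses are permanent: handedness, and a full circle of rotations**.
- We show that **faithfulness is neither necessary nor sufficient** for matching vector features, and we identify the condition that is (Corollary 1). Giving up faithfulness can cost linear depth (Proposition 1).
- We **classify all $\mathrm{SO}(3)$ feature spaces** by three explicit numbers (Theorem 2). If no node lies at a centroid, only the highest type and handedness matter (Theorem 3).

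## 2 Background

**Steerable spaces.** Let $\mathfrak G$ be $\mathrm O(3)$ or $\mathrm{SO}(3)$. We use the notation of [12]. The irreducible $\mathrm O(3)$ spaces are $V_{l,\mathrm{ind}}$, the spherical harmonics of degree $l$, and $V_{l,\mathrm{aug}}=\det\otimes V_{l,\mathrm{ind}}$. For $\mathrm{SO}(3)$ the two coincide, are written $V_l$, and count as ind types. For both groups, $V_1$ denotes ordinary vectors.

For a finite-dimensional steerable space $W$, let $L_W$ be its highest type, and let $W^H$ be the subspace fixed by a subgroup $H$. We call $W$ *line-marking* if it contains an ind type with $l\ge1$. Every non-scalar $\mathrm{SO}(3)$ space is line-marking.

**Geometric graphs.** A geometric graph is a finite simple graph whose nodes are distinct points of $\mathbb R^3$ and carry scalar attributes. It need not be connected or generic. Given node labels $f$, the *star* of a node $u$ is
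$$\Sigma_u(f)=\big(f_u,\ \{(v-u,\,f_v): v\text{ adjacent to }u\}\big).$$

**Geometric GNNs.** A *$W$-GNN* starts from the attributes and applies finitely many layers
$$f_u\leftarrow\Phi(\Sigma_u(f)).$$
Each $\Phi$ is continuous and $\mathfrak G$-equivariant. Its output consists of scalars and finitely many copies of $W$, called channels. This is the 1-hop model of [12], with aggregation and update combined. As in the GWL test and in [11], the readout pools invariants of individual nodes. It returns $\sum_u\psi(f_u)$ for a continuous invariant $\psi$.

We write $U\preceq W$ if every pair of geometric graphs distinguished by some $U$-GNN is distinguished by some $W$-GNN. We write $U\equiv W$ if this holds in both directions.

## 3 Main Theory

Our main result reduces the comparison of GNNs to linear algebra on point groups. Proofs are in Appendix A.

**Theorem 1.** *Let $W$ be line-marking and let $U$ be any steerable space. Then $U\preceq W$ if and only if:*

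*(i) if $U$ contains an aug type, then so does $W$; and*

*(ii) for every finite subgroup $H\subset\mathfrak G$ and every axis through the origin, if all rotations about the axis fix $W^H$ pointwise, then they fix $U^H$ pointwise.*

*The conditions are necessary even when $W$ is not line-marking. If either fails, two trees of depth two witness $U\not\preceq W$.*

The main work lies in sufficiency, because a $U$-feature usually cannot be encoded as a $W$-feature. For example, a type-2 feature of a vector $x$ is the same for $x$ and $-x$. We use convexity to attach a point of $\mathbb R^3$, its *pivot*, to every edge. A sign can be lost along an edge only at an endpoint that equals the pivot. This arranges the losses in an acyclic hierarchy, which we resolve from the top down.

**Remark 1.** Sufficiency also holds for the $k$-hop GNNs of [12], since these are 1-hop GNNs on the $k$-th power of the graph.

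**Remark 2.** The relation $\preceq$ also governs approximation. Continuous functions of finitely many $W$-GNN outputs form an algebra. By the Stone-Weierstrass theorem, its closure on a compact set of graphs contains every continuous function that is constant on $W$-indistinguishable pairs (cf. [1]). If $U\preceq W$, this includes every $U$-GNN.

### 3.1 The role of faithfulness

In this subsection $\mathfrak G=\mathrm O(3)$. Call $W$ *inversion-blind* if $-I$ acts trivially on it. Such a space is not faithful.

**Corollary 1.**

1. *$V_1\preceq W$ if and only if $W$ is line-marking. In that case $W\oplus V_1\equiv W$.*
2. *Every $U$ satisfies $U\preceq W$ for an inversion-blind $W$. One may take $W=V_{l,\mathrm{ind}}\oplus V_{1,\mathrm{aug}}$, where $l\ge 2L_U$ is a positive multiple of 6.*

Thus the non-faithful space $V_{2,\mathrm{ind}}$ distinguishes every pair that vectors do, while the faithful space $V_{2,\mathrm{aug}}$ does not. The two non-faithful examples in [12], $V_{0,\mathrm{aug}}$ and $V_{1,\mathrm{aug}}$, do fail to match vectors, but so does their faithful direct sum.

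Inversion-blind features nevertheless have a cost.

**Proposition 1.** *For each even $n\ge2$, there are two trees with $3n+1$ nodes that a two-layer $V_1$-GNN distinguishes, but no inversion-blind GNN with at most $n$ layers does. There are also two infinite periodic trees whose node invariants differ under a two-layer $V_1$-GNN and agree under every inversion-blind GNN.*

Finiteness is therefore essential in Theorem 1. The linear order of the depth is sharp. By Lemma 1(c) below, if any $W$-GNN distinguishes two graphs with $m$ nodes in total, then one with $\dim W$ channels and at most $m(\dim W+1)$ layers does.

### 3.2 Comparing feature spaces with different types

For $\mathrm{SO}(3)$, condition (ii) can be solved explicitly. Let $e(W)=1$ if $W$ contains a positive even type, and $e(W)=0$ otherwise. Let $p(W)$ be the largest *polyhedral level* of a type in $W$, as given below.

| Level | Types $l$ |
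|---|---|
| 0 | 0, 1, 2, 5 |
| 1 | 3, 7, 11 |
| 2 | 4, 8, 9, 13, 14, 17, 19, 23, 29 |
| 3 | all others |

For $l\ge1$, the level counts how many of the tetrahedral, octahedral and icosahedral rotation groups fix a nonzero vector of $V_l$.

**Theorem 2.** *For any two $\mathrm{SO}(3)$-steerable spaces,*
$$U\preceq W\iff L_U\le L_W,\quad e(U)\le e(W),\quad p(U)\le p(W).$$
*In particular, for $L\ge1$, we have $V_L\equiv V_1\oplus\dots\oplus V_L$ if and only if $L=1$, or $L$ is even and $L\notin\{8,14\}$.*

The $2^{L-1}$ choices of positive types with maximum $L$ thus fall into at most eight classes, and three positive types always suffice. A higher type need not dominate a lower one: $V_6$ matches all types up to 6, and it is incomparable with $V_8$.

The invariants $e$ and $p$ are caused by at most one node in each component.

**Theorem 3.** *Let $\mathfrak G$ be either group and let $W$ be line-marking. On graphs in which no node is the centroid of its connected component, $U\preceq W$ holds if and only if $L_U\le L_W$ and condition (i) holds.*

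**Some remarks.** These results restrict what a node stores and allow arbitrary continuous aggregation. A particular architecture may be weaker. They compare graph-level outputs. For $\mathrm O(3)$ spaces $W$ built only from scalars and aug types, we prove only that (i) and (ii) are necessary.

## 4 Additional Related Works

**Symmetric inputs.** Joshi et al. [6] study orientation loss on $n$-fold structures. Cen et al. [3] list the types that vanish on polygons and polyhedra. Lin et al. [7] study the increase of symmetry that a feature space forces, which corresponds to the operator $\mathrm{cl}_W$ below. Our test trees build on these examples, and twisted rings also appear in [5]. The new point is that no other losses affect graph-level expressive power.

**Separation and completeness.** Pacini et al. [9] compare the separation power of hidden representations for finite groups and pointwise activations. Dym et al. [4] obtain completeness on complete graphs using scalars and vectors. Hordan et al. [5] bound the order at which specific tensor architectures become complete. Theorem 1 applies even when both spaces are incomplete.

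## 5 Concluding Remarks

On finite graphs, a feature space matches vectors exactly when it can mark a line. Among such spaces, expressive power is decided by handedness and by which symmetries force a feature to be axially symmetric. It remains open to classify the spaces that cannot mark a line, and to find the corresponding order for periodic graphs.

## A Missing Proofs

### A.1 Stable labelings

For a subgroup $H$, let $\mathrm{cl}_U(H)$ be the group of all elements of $\mathfrak G$ that fix $U^H$ pointwise.

A *labeling* $s$ assigns to each node an element of a $\mathfrak G$-set. Nodes are in the same *class* if their labels lie in one orbit. The labeling is *$U$-stable* if, whenever $s_{u'}=gs_u$, the nodes $u,u'$ have the same attribute and $g=hk$, where
$$\Sigma_{u'}(s)=h\Sigma_u(s),\qquad k\in\mathrm{cl}_U\big(\mathrm{Stab}\,\Sigma_u(s)\big).$$

An equivariant map prescribed on finitely many orbits of stars extends to a continuous layer. Indeed, for each degree, extend it to all ordered stars by Tietze's theorem, then average over $\mathfrak G$ and over permutations of the neighbors. In the same way, a readout can count the nodes in a given class.

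The next lemma adapts color refinement, as used in [6], to a prescribed feature space.

**Lemma 1.** *Consider a graph with $m$ nodes.*

*(a) If $s$ is $U$-stable and $s_{u'}=gs_u$, then the features of every $U$-GNN satisfy $f_{u'}=gf_u$.*

*(b) If $s$ is $U$-stable, two components that share a class contain the same classes in the same proportions.*

*(c) Some $W$-GNN with $\dim W$ channels and at most $m(\dim W+1)$ layers computes a $W$-stable labeling $s$ with $\mathrm{Stab}\,s_u=\mathrm{cl}_W(\mathrm{Stab}\,\Sigma_u(s))$ for all $u$.*

*Proof.* (a) Induct on the layer, and write $g=hk$. By the inductive hypothesis, $h$ carries $\Sigma_u(f)$ to $\Sigma_{u'}(f)$, and $\mathrm{Stab}\,\Sigma_u(s)$ fixes $\Sigma_u(f)$. So the new features satisfy $f_{u'}=hf_u$, and the new $f_u$ is fixed by that stabilizer, hence by $k$.

(b) The number $d_{cc'}$ of class-$c'$ neighbors of a class-$c$ node depends only on $c,c'$. In a component with $n_c$ nodes of class $c$, we have $n_cd_{cc'}=n_{c'}d_{c'c}$. By connectivity, one class determines which classes occur and all ratios between the $n_c$.

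(c) Let $s^0$ be the attributes. Given $s^j$, choose a representative $\Sigma$ of each orbit of stars. Assign to it a distinct integer $c$ and vectors $b_1,\dots,b_{\dim W}$ spanning $W^{\mathrm{Stab}\,\Sigma}$. The layer $g\Sigma\mapsto(c,gb_1,\dots,gb_{\dim W})$ defines $s^{j+1}$. Writing $K^j_u=\mathrm{Stab}\,s^j_u$, we have $K^{j+1}_u=\mathrm{cl}_W(\mathrm{Stab}\,\Sigma_u(s^j))$. This group fixes $s^j_u$.

If $s^{j+1}_{u'}=gs^{j+1}_u$, then $\Sigma_{u'}(s^j)=h\Sigma_u(s^j)$ for some $h$, and $h^{-1}g\in K^{j+1}_u$. Hence $s^j_{u'}=gs^j_u$. So classes only split and stabilizers only shrink.

The number of classes plus $\sum_u\dim W^{K^j_u}$ is therefore nondecreasing, and lies between 1 and $m(\dim W+1)$. It takes equal values at $j$ and $j+1$ for some $j<m(\dim W+1)$. The classes then agree at these two times. So do the stabilizers, because $K^j_u=\mathrm{cl}_W(K^j_u)$ for every $j$. Take $s=s^j$. ∎

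### A.2 What a feature forgets

Put $L=L_W$. For a unit vector $a$, let $\mathfrak G_a$ be its stabilizer. Let $J_a$ be the group of rotations about $a$ if $W$ contains an aug type, and let $J_a=\mathfrak G_a$ otherwise.

An irreducible space of type $l$ splits into a *zonal* line and planes of weights $1,\dots,l$. Rotation by $\theta$ about $a$ fixes the line and turns the weight-$n$ plane by $n\theta$. A reflection fixing $a$ acts as a reflection on each plane. It acts on the line by $+1$ for ind types and by $-1$ for aug types. This gives the following fact.

**(★)** *Suppose a space has types at most $L$, and contains an aug type only if $W$ does. Then any vector in it that is fixed by a group of more than $L$ rotations about $a$ is fixed by $J_a$.*

**Lemma 2.** *Let $W$ be line-marking and let $H$ be a closed subgroup. Put $K=\mathrm{cl}_W(H)$ and $F=(\mathbb R^3)^H$.*

*(a) Each element of $K$ acts on $F$ as $+1$ or as $-1$. In particular, a circle of rotations contained in $K$ fixes $F$ pointwise.*

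*(b) Let $a\in F$ be a unit vector and $n=|H\cap\mathrm{SO}(3)|$. Then $K\cap\mathfrak G_a$ equals $H$ if $n\le L$, and equals $HJ_a$ if $L<n\le\infty$.*

*Proof.* (a) Choose $V_{l,\mathrm{ind}}\subseteq W$ with $l\ge1$. For a unit vector $a\in F$, the zonal harmonic $P_l(\langle a,\cdot\rangle)$ is fixed by $H$, hence by $K$. Its absolute value on the sphere is largest exactly at $\pm a$. So $ka=\pm a$ for each $k\in K$, and by linearity the sign does not depend on $a$.

(b) If $n\le L$, consider a weight-$n$ plane in $W$. The group $\mathfrak G_a$ acts on it with kernel $C_n$. If $H=C_n$, the whole plane is $H$-fixed. Otherwise $H$ contains a reflection and fixes a line in the plane, whose pointwise stabilizer in $\mathfrak G_a$ has order $2n$. In both cases $K\cap\mathfrak G_a=H$.

If $n>L$, then (★) gives $HJ_a\subseteq K$. This proves the claim unless $HJ_a\ne\mathfrak G_a$. In that case $H$ consists of rotations and $W$ has an aug type. Its zonal vector is $H$-fixed and is negated by every reflection in $\mathfrak G_a$, so these reflections are not in $K$. ∎

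### A.3 Proof of Theorem 1: sufficiency

Assume (i) and (ii). Taking $H=C_{L+1}$ in (ii) gives $L_U\le L$. Hence (★) applies to
$$Z=W\oplus U\oplus V_1.$$

Condition (ii) extends to all closed subgroups. It is trivial if $H\supseteq\mathrm{SO}(3)$. Any other infinite closed $H$ is generated, in suitable coordinates, by the rotations about the third axis and some diagonal sign matrices. Replacing the circle by $C_{L+1}$ gives a finite group with the same fixed vectors in $Z$.

Let $\mathcal G,\mathcal G'$ be indistinguishable by $W$-GNNs. Translate them apart and regard their union as one graph. Let $s$ be the labeling of Lemma 1(c). Each $s$-class has equally many nodes in $\mathcal G$ and $\mathcal G'$. We will construct a $U$-stable labeling with the same property. Put
$$H_u=\mathrm{Stab}\,\Sigma_u(s),\quad F_u=(\mathbb R^3)^{H_u},\quad K_u=\mathrm{cl}_W(H_u)=\mathrm{Stab}\,s_u,\quad \hat K_u=\mathrm{cl}_Z(H_u).$$
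If $a\in F_u$ is a unit vector, then
$$\hat K_u=K_u\cap\mathfrak G_a. \tag{1}$$
One inclusion holds because $Z$ contains $W$ and $V_1$. The other follows from Lemma 2(b) and (★).

**Step 1: matches.** A *motion* is a Euclidean isometry with linear part in $\mathfrak G$. It acts on labels and stars through its linear part. When $H_u$, $K_u$ or $\hat K_u$ acts on points, we regard it as a group of motions fixing $u$.

Let $M(u)$ be the set of motions $h$ such that $hu$ is a node and $\Sigma_{hu}(s)=h\Sigma_u(s)$. For an edge $e$, let $M(e)$ be the set of motions $g$ such that $ge$ is an edge and $s_{gv}=gs_v$ for both endpoints $v$. If $u$ is an endpoint of $e$, then $M(u)\subseteq M(e)$ and
$$M(e)=M(u)\,A_{u,e},\qquad\text{where }A_{u,e}=K_u\cap M(e). \tag{2}$$
To see this, let $g\in M(e)$. Stability gives $h\in M(u)$ with $hu=gu$, and then $h^{-1}g\in A_{u,e}$. Conversely, an element of $A_{u,e}$ carries $e$ to an edge at $u$, and every element of $M(u)$ matches that edge.

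In each class, choose a node $u$ and a list of vectors spanning $Z^{H_u}$. Transport the list through the class by $M(u)$ and append it to $s$. This gives a labeling $\hat s$ such that, for every node $u$,
$$\mathrm{Stab}\,\hat s_u=\hat K_u,\qquad \hat s_{hu}=h\hat s_u\quad\text{for all }h\in M(u).$$

**Step 2: pivots.** For a node or edge $\alpha$, define
$$Q_\alpha(x)=\sup_{g\in M(\alpha)}|gx|^2,\qquad x\in\mathbb R^3.$$
This is finite because there are finitely many nodes. The function $Q_\alpha(x)-|x|^2$ is a supremum of affine functions, so $Q_\alpha$ has a unique minimizer $o_\alpha$, the *pivot*. Write $\rho_\alpha$ for the minimum. This is the circumcenter construction familiar from fixed point theorems [2].

For $g\in M(e)$ we have $M(ge)=M(e)g^{-1}$, and therefore
$$o_{ge}=g\,o_e. \tag{3}$$

**Lemma 3.** *For every node $u$, we have $o_u\in u+F_u$. Let $e$ be an edge at $u$.*

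*(a) If $o_e\ne u$, then $o_u=o_e$, $\rho_u=\rho_e$, and $\hat s_{gu}=g\hat s_u$ for all $g\in M(e)$.*

*(b) If $o_e=u$, then $\rho_u<\rho_e$ or $o_u=u$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $u+F_u$. The point $\pi x$ is the average of the $H_u$-orbit of $x$. Since $Q_u$ is convex and $H_u$-invariant, $Q_u\circ\pi\le Q_u$. Hence $o_u\in u+F_u$.

By (2), $Q_e(x)=\sup_{k\in A_{u,e}}Q_u(kx)$. By Lemma 2(a), each such $k$ commutes with $\pi$. So $Q_e\circ\pi\le Q_e$, and $o_e\in u+F_u$.

Suppose $o_e\ne u$, so that $F_u\ne0$. If some $k\in A_{u,e}$ acted on $F_u$ as $-1$, we would have
$$Q_e(x)=\max\{Q_u(x),\,Q_u(2u-x)\}\qquad\text{for }x\in u+F_u.$$
This function is symmetric about $u$, which forces $o_e=u$. So all of $A_{u,e}$ fixes $F_u$. Then $Q_e=Q_u$ on $u+F_u$, and $A_{u,e}\subseteq\hat K_u$ by (1). Together with (2), this proves (a).

If $o_e=u$, then $\rho_e=Q_e(u)=Q_u(u)$, which proves (b). ∎

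**Step 3: parents.** Say that an edge $e$ *points to* its endpoint $v$ if $o_e=v$. Call it *level* if it points to neither endpoint. By (3), elements of $M(e)$ preserve these properties. A *region* is a connected component of the graph formed by all nodes and the level edges.

By Lemma 3(a), all nodes in a region have the same pivot and the same $\rho$. If an edge $uv$ points to $v$, then $o_u=v$, again by Lemma 3(a). So all such edges, with $u$ in a given region, point to the same node. If there is such an edge, we call that node the *parent* of every node in the region.

A node $v$ with $o_v=v$ has no parent, because Lemma 3(a) forces all its edges to point to it. If $v$ is the parent of $u$, then Lemma 3 gives $\rho_v<\rho_u$ or $o_v=v$. Hence every chain of parents terminates.

**Lemma 4.** *If $s_{u'}=gs_u$ and $u$ has parent $w$, then $u'$ has a parent $w'$, and $s_{w'}=gs_w$.*

*Proof.* Induct on the least length of a path from $u$ to $w$ consisting of level edges followed by one edge pointing to $w$. Let $uv$ be its first edge.

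Let $h\in M(u)$. It carries $uv$ to an edge of the same kind, and $s_{hv}=hs_v$. If $uv$ points to $v=w$, then $hv$ is the parent of $hu$. If $uv$ is level, then $hu$ and $hv$ lie in one region, and the inductive hypothesis applies to $v$. In both cases $hu$ has a parent with label $hs_w$.

Taking $h\in H_u$ shows that $H_u$ fixes $s_w$. So all channels of $s_w$ lie in $W^{H_u}$, and $K_u$ fixes $s_w$. By stability, the given $g$ is the linear part of $hk$, with $h\in M(u)$, $hu=u'$ and $k\in K_u$. The claim follows. ∎

**Step 4: a $U$-stable labeling.** Let $w_1,\dots,w_r$ be the chain of parents of $u$, and define
$$t_u=(\hat s_u,\hat s_{w_1},\dots,\hat s_{w_r}).$$
We first show that
$$h\in M(u)\ \text{ and }\ t_{hu}=ht_u\quad\Longrightarrow\quad\Sigma_{hu}(t)=h\Sigma_u(t). \tag{4}$$
Let $v$ be a neighbor of $u$. The image of $uv$ under $h$ is an edge of the same kind.

- If $uv$ points to $v$, then $t_u=(\hat s_u,t_v)$, so $t_{hv}=ht_v$.
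- Otherwise Lemma 3(a), applied at $v$, gives $\hat s_{hv}=h\hat s_v$. The remaining entries of $t_v$ are all of $t_u$ if $uv$ points to $u$, and all but the first entry of $t_u$ if $uv$ is level. Again $t_{hv}=ht_v$.

This proves (4).

Now suppose $t_{u'}=gt_u$, and regard $g$ as a motion taking $u$ to $u'$. The attributes of $u$ and $u'$ agree. From the first entry of $t$, we can write $g=hk$ with $h\in M(u)$ and $k\in\hat K_u$. We verify stability in three cases.

*Case 1: $F_u=0$.* Then $o_u=u$, so $u$ has no parent and $t_u=\hat s_u$. By (4), $h$ carries $\Sigma_u(t)$ to $\Sigma_{u'}(t)$, and $H_u$ fixes $\Sigma_u(t)$. The element $k$ fixes $U^{H_u}$, as required.

*Case 2: $F_u\ne0$ and $H_u$ has at most $L$ rotations.* By (1) and Lemma 2(b), $\hat K_u=H_u$. So $g\in M(u)$, and (4) applies to $g$ itself.

*Case 3: $H_u$ fixes a unit vector $a$ and has more than $L$ rotations.* Now $\hat K_u=H_uJ_a$, so we may take $k\in J_a$. Let $w$ be any of the $w_i$. Repeated use of Lemma 4, starting with $u'=u$, shows that all rotations about $a$ fix $s_w$. That is, they fix $W^{H_w}$.

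By (ii) they fix $U^{H_w}$, and by Lemma 2(a) they fix $F_w$. Hence they fix $\hat s_w$, and by (★) so does $J_a$. Thus $J_a$ fixes $t_u$.

It follows that $t_{hu}=ht_u$, so (4) applies to $h$. It also applies to the rotations in $H_u$, which therefore fix $\Sigma_u(t)$. By (★), $k$ fixes every vector of $U$ that these rotations fix.

So $t$ is $U$-stable.

**Step 5: counting.** Group together components that share an $s$-class. By Lemma 1(b), the components in a group contain the same $s$-classes. Each group therefore has the same total number of nodes in $\mathcal G$ as in $\mathcal G'$.

Take two components in one group. Choose a parentless node $u$ in the first, and a node $u'$ of the same $s$-class in the second. By Lemma 4, $u'$ is also parentless. Hence $t_u=\hat s_u$ and $t_{u'}=\hat s_{u'}$ lie in one orbit. By Lemma 1(b), the two components contain the $t$-classes in the same proportions.

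Every $t$-class thus has equally many nodes in $\mathcal G$ and $\mathcal G'$. By Lemma 1(a), no $U$-GNN distinguishes them. ∎

### A.4 Proof of Theorem 1: necessity

Suppose (i) or (ii) fails. We choose a finite group $H$, a unit vector $a$, a vector $z\in U^H$, a finite set $P\not\ni a$ close to $a$, and $\tau\in J_a$, such that:

1. all rotations about $a$ fix $W^H$;
2. $P$ and $\tau P$ are invariant under $H\cap\mathfrak G_a$ and under a rotation $R$ about $a$ of order $N>\max(L,2)$;
3. no element of $\mathfrak G$ fixing both $a$ and $z$ carries $P$ to $\tau P$.

*If (ii) fails,* take $H,a,z$ witnessing the failure. The stabilizer $S$ of $(a,z)$ is finite and contains $H\cap\mathfrak G_a$. Let $N$ be a large multiple of $|S|$. Let $P$ be a small regular $N$-gon centered at $a$ and perpendicular to $a$, with a vertex on a mirror plane of $S$ if there is one. Let $\tau$ be the rotation by $\pi/N$. The sets $P$ and $\tau P$ are distinct and $S$-invariant.

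*If (i) fails,* then $J_a=\mathfrak G_a$. Take $H=C_N$ about $a$, and let $z$ be a nonzero zonal vector of an aug type of $U$. Only rotations fix both $a$ and $z$. Let $P$ consist of two such $N$-gons with different radii and angular offset $\pi/(2N)$, and let $\tau$ be a reflection fixing $a$. It reverses the offset, so no rotation about $a$ carries $P$ to $\tau P$.

Next choose a finite set $Y$ close to $0$ whose symmetry group in $\mathfrak G$ is exactly $H$. To do so, take $y_1$ with trivial stabilizer in $H$. Complete it to a basis $y_1,y_2,y_3$ with distinct lengths, such that each $y_i$ is the unique point of $Hy_i$ nearest to $y_1$. Put $Y=\bigcup_iHy_i$. Any symmetry of $Y$, after composition with an element of $H$, fixes $y_1$ and hence the whole basis.

Build a tree $\mathcal G$ by joining $0$ to each point of $Y\cup Ha$, and joining $ha$ to each point of $hP$ for $h\in H$. Build $\mathcal G'$ in the same way from $\tau P$. Give the four kinds of nodes distinct attributes. Both trees are $H$-invariant.

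*A $U$-GNN distinguishes them.* The star at $0$ is the same in both trees and has stabilizer $H$. So one layer can write $z$ at $0$ while retaining the attributes. By property 3 and $H$-invariance, the resulting star at $a$ in $\mathcal G$ lies in the orbit of no star of $\mathcal G'$. A second layer detects this.

*No $W$-GNN does.* Let $f,f'$ be its features on the two trees. We claim that at every layer:

- $f=f'$ on $\{0\}\cup Y\cup Ha$;
- $f_0$ and $f_a$ are fixed by $J_a$;
- $f_{Rx}=Rf_x$ and $f'_{\tau x}=\tau f_x$ for $x\in P$.

These hold initially. The feature $f_0$ is always $H$-fixed, so it is $J_a$-fixed by property 1 and (★). In the inductive step, the stars at $0$ and in $Y$ agree in the two trees. The star at $a$ is $R$-invariant, so the new $f_a$ is $J_a$-fixed. The star at $a$ in $\mathcal G'$ is its image under $\tau$, so the new $f'_a$ equals $\tau f_a=f_a$. The stars at $Rx$ and $\tau x$ are the corresponding images of the star at $x$. The other branches follow by $H$-invariance.

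The two trees therefore have the same multiset of feature orbits, and every readout agrees. ∎

### A.5 Proofs of the remaining results

*Proof of Theorem 2.* If $W$ is scalar, necessity with $H$ trivial shows that $U\preceq W$ exactly when $U$ is scalar. The case of scalar $U$ is immediate. So assume both spaces are non-scalar.

Let $B_W(H)$ be the set of axes whose rotations fix $W^H$. Condition (ii) says that $B_W(H)\subseteq B_U(H)$ for all finite $H$. A nonzero vector of positive type that is fixed by a circle is zonal and determines its axis. We use this to compute $B_W(H)$ for each finite subgroup of $\mathrm{SO}(3)$.

- *Cyclic groups $C_n$.* A zonal vector of positive type is fixed. So $B_W$ consists of the main axis if $n>L_W$, and is empty otherwise.
- *Dihedral groups $D_n$ with $2\le n\le L_W$.* A nonzero vector of weight $n$ is fixed. Rotation by $\pi/n$ about the main axis negates it and preserves no other line. So it is not zonal about any axis, and $B_W$ is empty.
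- *Dihedral groups $D_n$ with $n>L_W$.* The fixed space is spanned by the zonal vectors of even type. So $B_W$ consists of the main axis if $e(W)=1$, and of all axes otherwise.
- *Polyhedral groups.* These preserve no line. So $B_W$ is empty if some positive type of $W$ has a nonzero fixed vector, and contains all axes otherwise.

For the tetrahedral, octahedral and icosahedral groups, the series $\sum_l\dim(V_l^H)\,x^l$ equals, respectively [8],
$$\frac{1+x^6}{(1-x^3)(1-x^4)},\qquad\frac{1+x^9}{(1-x^4)(1-x^6)},\qquad\frac{1+x^{15}}{(1-x^6)(1-x^{10})}.$$
The supports are the nested additive semigroups $\langle3,4\rangle\supset\langle4,6,9\rangle\supset\langle6,10,15\rangle$. Their gaps give the table of levels. Hence (ii) is equivalent to the three stated inequalities. The last assertion follows from the table. ∎

*Proof of Corollary 1.* (1) If $W$ is line-marking, then $U=W\oplus V_1$ satisfies (i), and it satisfies (ii) by Lemma 2(a).

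Otherwise $W$ has only scalars and aug types. Let $H$ be generated by a rotation of finite order greater than $\max(L_W,1)$ and a reflection fixing its axis. Then $W^H$ contains only scalars, while $V_1^H$ is the axis. So (ii) fails for any other axis.

(2) Condition (i) holds. For finite $H$, put $\bar H=\{\det(h)h:h\in H\}\subset\mathrm{SO}(3)$. Since $l$ is even, $V_{l,\mathrm{ind}}^H=V_l^{\bar H}$. Suppose the rotations about some axis fix this space. As $l$ is even and has level 3, the preceding proof shows that $\bar H$ contains a rotation of order greater than $l$ about that axis. Its square lies in $H$ and has order greater than $l/2\ge L_U$. So all rotations about the axis fix $U^H$. ∎

*Proof of Theorem 3.* We first show that, in Section A.3, a node $w$ with $F_w=0$ is the centroid of its component. We use finite-time consensus [10].

Let $\Delta$ be the graph Laplacian, and let the rows of $X$ be the node positions. Choose a polynomial $q$ with $q(0)=0$ that equals 1 on the nonzero eigenvalues of $\Delta$. The row of $q(\Delta)X$ at $w$ is $w$ minus the centroid of its component. A $V_1$-GNN computes it, because $\Delta X$ uses only relative positions.

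Run Section A.3 with $U=V_1$. If $F_w=0$, then $t_w=\hat s_w$ is $H_w$-fixed. By Lemma 1(a), so is the vector just computed, which is therefore zero.

For the graphs in the theorem, every $F_w$ is thus nonzero. Apart from giving $L_U\le L$, condition (ii) was used only in Case 3, to show that rotations about $a$ fix $\hat s_w$. These rotations lie in $K_w$ and fix $F_w\ne0$, so they lie in $\hat K_w$ by (1). Sufficiency follows.

For necessity, use Section A.4 with $H$ cyclic about $a$, of order $L_U$ if $L_U>L_W$, and of order $N$ if (i) fails. When $Y$ and $P-a$ are small enough, the centroid of each tree is close to a fixed interior point of the segment from $0$ to $a$, so it is not a node. ∎

*Proof of Proposition 1.* Take the path with nodes $ie_1$, for $|i|\le n$. Attach a leaf at $ie_1+\varepsilon_ie_2$ for each odd $i$, and make all attributes equal. In $\mathcal G$, every $\varepsilon_i$ is $1$. In $\mathcal G'$, change $\varepsilon_i$ to $-1$ for $i>0$.

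After the layer $f_u=\sum_{v\text{ adjacent to }u}(v-u)$, the node $0$ of $\mathcal G'$ has two neighbors holding opposite nonzero vectors. No node of $\mathcal G$ does. A second layer detects this.

Now consider an inversion-blind GNN, and let $\mu$ negate the second coordinate. We claim that after $j$ layers, for any choice of signs, a feature over a position $|i|\le n-j$ is fixed by all diagonal sign matrices. Moreover, it depends only on whether the node is an even path node, an odd path node or a leaf.

Indeed, by induction the star of such a node is invariant under negating the first coordinate and under negating the third. The new feature is also fixed by $-I$, hence by $\mu$. Changing $\varepsilon_i$ applies $\mu$ to the star, so it does not change the new feature.

For $j\le n$, the node $0$ therefore has the same $\mu$-fixed feature in both trees. By induction, the features agree over $i<0$ and are related by $\mu$ over $i>0$. So the readouts agree.

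On the infinite path, compare constant signs with alternating signs. The claim then holds at every node and every depth, while the same two vector layers give different node invariants. ∎
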